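# Minimal scheduling dimension of Koopman surrogates for analytic systems: rank bounds and a generic growth law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent data-enabled estimators rely on linear parameter-varying Koopman surrogates whose number of scheduling parameters is chosen by hand. We ask how small this number can be when the lifting and its dimension are unrestricted. We consider analytic systems with $d$ states and $m$ inputs on compact convex sets. If the input cannot vanish and the system is accessible, the least number needed for high accuracy lies between $\nu/m$ and $\nu$, where $\nu\le d$ is read from Hankel ranks. An exact surrogate attains $\nu$. If the input can vanish and the unforced system converges to an interior equilibrium with Schur stable Jacobian, then $O((\log 1/\epsilon)^{d/(d+1)})$ parameters give uniform error $\epsilon$. In this case, for almost every Jacobian and quadratic part at the equilibrium, and every nontrivial dependence on the input, the least number is asymptotic to $\kappa(\log 1/\epsilon)^{d/(d+1)}$. The constant $\kappa$ is explicit and independent of $m$. For these systems, no fixed number of parameters gives arbitrary accuracy, however large the lifting.

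## 1. Introduction

Lifting a controlled nonlinear system generally produces an input matrix that depends on the state and the input. The result is a linear parameter-varying (LPV) Koopman model (Iacob et al., 2024). Li and Yin (2026) combine such a model with the fundamental lemma (Willems et al., 2005) to obtain a convex data-enabled moving horizon estimator. Their design has two sizes, the lifted dimension $n_z$ and the scheduling dimension $n_p$. The second is costly, since a Hankel matrix of depth $N$ needs at least $n_z+Nm(1+n_p)$ columns. In their wastewater study, 60 states are modeled with $n_z=80$ and $n_p=1$. This raises the question of whether a large lifting can make up for a small scheduling dimension.

Existing results address neighboring questions. Exact models without scheduling are studied by Shang et al. (2026) and Heeg and Worthmann (2026). Scheduling reduction methods keep the state coordinates fixed (Sadeghzadeh et al., 2020). Other work concerns the lifted dimension (Hauser and Hölz, 2025; Abuduweili et al., 2026). For stable analytic systems, write $\Lambda=\log(1/\epsilon)$. Carleman error bounds that are exponential in the polynomial order (Amini et al., 2025) lead to liftings of size $O(\Lambda^d)$, and delay coordinates lead to $O(\Lambda)$. Scheduling every entry of the input matrix multiplies these counts by $m$. Beyond the case $n_p=0$, we know of no lower bound on $n_p$ that holds for all liftings.

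We give such bounds, together with constructions. The answer depends on whether zero is an admissible input.

- For accessible systems whose input cannot vanish, Theorem 1 bounds the least $n_p$ by Hankel ranks, and determines it for a single input.
- For stable systems whose input can vanish and affects the state, Theorems 2 and 3 show that generically
$$
n_p^\star(\epsilon)\sim\left(\frac{(d+1)^d\,\Lambda^d}{d!\,\prod_{i=1}^d\log(1/|\mu_i|)}\right)^{1/(d+1)},
$$
where the $\mu_i$ are the eigenvalues of the Jacobian at the equilibrium. This count is attained with $n_z\le n_p$.

Several ideas are borrowed. Theorem 1 adapts the structure algorithm (Silverman, 1969) and the dimension formula for linear behaviors (see Markovsky and Dörfler, 2023). Singular vectors of trajectories were used as observables by Kamb et al. (2020). The fast singular value decay of Vandermonde matrices is well known (Beckermann and Townsend, 2017), as is the transitivity of the space of Hankel matrices (Azoff, 1986). The use of potential theory on linearizing series follows Pérez-Marco (2001).

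## 2. Preliminaries

### 2.1 Notation

The vector $x_{[a,b]}$ stacks $x_a,\dots,x_b$. For $\alpha\in\mathbb N^d$, we write $|\alpha|=\sum_i\alpha_i$ and $y^\alpha=\prod_i y_i^{\alpha_i}$. The singular values of a compact operator are $s_1\ge s_2\ge\cdots$. The relation $a\sim b$ means $a/b\to1$. The letter $C$ denotes constants that may change from line to line. They never depend on $\epsilon$ or on a surrogate for which a lower bound is being proved.

### 2.2 System description

Consider
$$
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathcal X\subset\mathbb R^d,\quad u_k\in\mathcal U\subset\mathbb R^m. \tag{1}
$$
Both sets are compact and convex with nonempty interior. The map $f$ is real analytic near $\mathcal X\times\mathcal U$ and sends this set into $\mathcal X$. An output equation plays no role below.

### 2.3 LPV Koopman surrogate

A *surrogate* consists of continuous maps $\psi:\mathcal X\to\mathbb R^{n_z}$ and $\lambda:\mathbb R^{n_z}\times\mathcal U\to\mathbb R^{n_p}$, and of matrices $A,B_0,\dots,B_{n_p},D$. Put $\beta(p)=B_0+\sum_i p_iB_i$. Along a trajectory of (1), its nominal response is
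$$
\check z_0=\psi(x_0),\qquad \check z_{k+1}=A\check z_k+\beta(p_k)u_k,\qquad p_k=\lambda(\psi(x_k),u_k). \tag{2}
$$
Its *error* is the supremum of $\|x_k-D\check z_k\|$ over all trajectories and all $k$. The surrogate is *exact* if $D\psi(x)=x$ and $\check z_k=\psi(x_k)$ always hold.

### 2.4 Problem formulation

Let $n_p^\star(\epsilon)$ be the least $n_p$ for which some surrogate, of any lifted dimension, has error at most $\epsilon$. Our aim is to determine $n_p^\star(\epsilon)$ for small $\epsilon$.

The lower bounds below never use the formula for $p_k$ in (2). They remain valid if the scheduling sequence is produced in any other way, for example from state estimates.

## 3. Scheduling dimension for nonvanishing inputs

A *window* of depth $N$ is a vector $(u_{[0,N-1]},x_{[0,N]})$ taken from a trajectory of (1). Let $r_N$ be the dimension of the span of all such windows. This is the largest rank of a Hankel matrix built from noise-free experiments.

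**Assumption 1.** For some $x_*\in\mathcal X$ and $\tau\ge1$, the set of states reachable from $x_*$ in exactly $\tau$ steps has an interior point.

**Theorem 1.** *Let Assumption 1 hold and let $0\notin\mathcal U$.*

*(i) The integer $\nu=r_{N+1}-r_N-m$ is the same for all $N\ge\tau(m+d)$, and $0\le\nu\le d$.*

*(ii) There is an exact surrogate with $n_p=\nu$ and $n_z\le1+\tau(m+\nu)$.*

*(iii) For all sufficiently small $\epsilon\ge0$, we have $\nu/m\le n_p^\star(\epsilon)\le\nu$. In particular, $n_p^\star(\epsilon)=\nu$ if $m=1$.*

*(iv) Suppose that, for some $\bar u\in\mathcal U$, the components of all iterates $f(\cdot,\bar u)^k$, $k\ge0$, are linearly independent. Then $n_p^\star(\epsilon)=d$ for all sufficiently small $\epsilon\ge0$.*

**Proof.** Regard window entries as analytic functions of $(x_0,u_0,u_1,\dots)$, and let $\sigma$ be the time shift on such functions. The set $f(\mathcal X\times\mathcal U)$ has an interior point, so $\sigma$ is injective.

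Let $\mathcal W_N$ be the span of the entries of a window of depth $N$, so that $\dim\mathcal W_N=r_N$. The shift maps $\mathcal W_{N+1}/\mathcal W_N$ onto $\mathcal W_{N+2}/\mathcal W_{N+1}$. Hence the increments $r_{N+1}-r_N$ are nonincreasing. They lie between $m$ and $m+d$. Denote their limit by $m+\nu$.

**(I) Construction of the lifting.** Let $\mathcal A$ be the space of analytic functions of $x_0$ alone, and let $\mathcal I$ be the span of the components of $u_0$. Define
$$
V_0=\mathcal W_0,\qquad Z_j=V_j+\sigma V_j+\mathcal I,\qquad V_{j+1}=\mathcal A\cap Z_j,\qquad V=\textstyle\bigcup_j V_j .
$$
We have $V_j\subset V_{j+1}$ and $Z_{j+1}=Z_j+\sigma V_{j+1}$. Thus $\dim Z_j-\dim V_j$ is nonincreasing, and it is at most $m+d$. It follows that $\sigma V$ has dimension $\nu'\le d$ modulo $\mathcal A+\mathcal I$.

Choose a complement $G$ of $\sigma V\cap(\mathcal A+\mathcal I)$ in $\sigma V$. Since $\mathcal A\cap(\sigma V+\mathcal I)\subset V$, we obtain
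$$
\sigma V\subset V\oplus\mathcal I\oplus G,\qquad(\mathcal I\oplus G)\cap\mathcal A=\{0\},\qquad \dim G=\nu'. \tag{3}
$$

By iterating (3), every $h\in V$ satisfies
$$
h(x_\tau)=h'(x_0)+\sum_{j<\tau}e_j(x_j,u_j)
$$
for some $h'\in V$ and $e_j\in\mathcal I\oplus G$. Fix $x_0=x_*$. The right side then lies in a space of dimension at most $1+\tau(m+\nu')$. By Assumption 1, the left side determines $h$. Therefore
$$
n_z:=\dim V\le1+\tau(m+\nu').
$$

Let $\psi$ and $g$ list bases of $V$ and $G$. Then $x=D\psi(x)$ and
$$
\psi(f(x,u))=A\psi(x)+B_0u+\Gamma g(x,u)
$$
for suitable matrices. Since $0\notin\mathcal U$, there is $\xi$ with $\xi^\top u>0$ on $\mathcal U$. Let $\Gamma_i$ be the columns of $\Gamma$, and let $\pi$ be the nearest-point projection onto $\mathcal X$. The choices
$$
B_i=\Gamma_i\xi^\top,\qquad\lambda(z,u)=g(\pi(Dz),u)/(\xi^\top u)
$$
give an exact surrogate with $\nu'$ parameters.

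**(II) Identification of $\nu'$.** Put $\mathcal W_N'=V+\sum_{j<N}\sigma^j(\mathcal I\oplus G)$. This sum is direct. Indeed, in a linear relation, the last nonzero term $e_j(x_j,u_j)$ would be independent of $u_j$. Injectivity of $\sigma^j$ would give $e_j\in\mathcal A$, contrary to (3). Hence $\dim\mathcal W'_N=n_z+N(m+\nu')$.

By induction, $V_j\subset\mathcal W_j$, so $V\subset\mathcal W_J$ for some $J$. Therefore $\mathcal W_N\subset\mathcal W'_N\subset\mathcal W_{N+J}$ for all $N$. This gives $\nu'=\nu$ and proves (ii). It also gives
$$
\sum_{j<N}(r_{j+1}-r_j-m-\nu)\le n_z-d\le\tau(m+d).
$$
The summands are nonincreasing nonnegative integers, which proves (i).

**(III) Lower bounds.** Start from $x_*$ and take $N=\tau(m+\nu)+1$. By Assumption 1 and analyticity, the true windows span a space of dimension at least
$$
r_{N-\tau}\ge d+(N-\tau)(m+\nu)>1+N(m+\nu-1).
$$
The surrogate windows $(u_{[0,N-1]},(D\check z_k)_{k\le N})$ depend linearly on $1$, $u_j$ and $p_j\otimes u_j$. They span at most $1+Nm(1+n_p)$ dimensions, whatever $n_z$ is.

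Fix a maximal linearly independent family of true windows. It stays independent under all sufficiently small perturbations. So a small error forces $mn_p\ge\nu$, which proves (iii).

For (iv), apply $\tau$ free inputs from $x_*$ and then hold $\bar u$ for $N=\tau md+1$ steps. The vectors $x_{[\tau,\tau+N]}$ span $d(N+1)$ dimensions. Their surrogate counterparts span at most $1+\tau m(1+n_p)+Nn_p$ dimensions, which is smaller if $n_p<d$. The same perturbation argument applies. $\square$

**Remark 1.** Because $V\subset\mathcal W_J$, each lifting function above is a fixed linear combination of the entries of a window. No dictionary has to be guessed.

## 4. Scheduling dimension for vanishing inputs

When $u_k=0$, the scheduling parameter drops out of (2). The effect of an input on all later unforced motion must therefore be injected at the moment the input acts. We now quantify the cost of this. Write $F=f(\cdot,0)$ for the *drift*.

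**Assumption 2.** We have $0\in\mathcal U$, and $f$ is not independent of $u$. The origin is an interior point of $\mathcal X$, and $F^k(x)\to0$ for every $x\in\mathcal X$. The Jacobian $M$ of $F$ at the origin has spectral radius less than one.

Moving the equilibrium to the origin costs one constant lifted coordinate and does not change $n_p^\star$.

### 4.1 Construction of the surrogate

Let $\rho\le1$ exceed the spectral radius of $M$. Let $\mathcal S_\rho$ be the Hilbert space of sequences in $\mathbb R^d$ with
$$
\|\xi\|^2=\sum_{k\ge0}\rho^{-2k}\|\xi_k\|^2<\infty.
$$
The left shift $S$ has norm at most $\rho$. Define the orbit map $\mathcal O(x)=(F^k(x))_{k\ge0}$.

In a suitable norm, $F$ contracts a complex ball about the origin at a rate below $\rho$. By compactness, a fixed iterate sends $\mathcal X$ into this ball. Hence $\mathcal O:\mathcal X\to\mathcal S_\rho$ is Lipschitz, and $\mathcal O$ extends holomorphically near the origin.

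**Proposition 1.** *Let Assumption 2 hold, and let $\rho<1$, $K\ge1$ and $\eta>0$. Suppose $\mathcal O(F^K(\mathcal X))$ lies within distance $\eta$ of an $n$-dimensional subspace of $\mathcal S_\rho$. Then there is a surrogate with*
$$
n_z\le n+dK,\qquad n_p=n_z+m-1,\qquad\text{error}\le\frac{2\rho^{-K}\eta}{1-\rho}.
$$
*It satisfies $D\psi(x)=x$ and $\|A\|\le\rho$, and $[B_1,\dots,B_{n_p}]$ has full row rank.*

**Proof.** Delay the given subspace by $K$ samples, and add all sequences supported on $k<K$. The resulting space $\mathcal V$ has dimension $n_z\le n+dK$, and $\mathcal O(\mathcal X)$ lies within $\eta'=\rho^{-K}\eta$ of it. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and identify $\mathcal V$ isometrically with $\mathbb R^{n_z}$. Set
$$
\psi=\Pi\mathcal O,\qquad A=\Pi S|_{\mathcal V},\qquad D\xi=\xi_0 .
$$
Then $D\psi(x)=x$, $\|D\|\le1$ and $\|A\|\le\rho$. Moreover,
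$$
\|\psi(F(x))-A\psi(x)\|=\|\Pi S(I-\Pi)\mathcal O(x)\|\le\eta'.
$$

It remains to represent $g(x,u)=\psi(f(x,u))-\psi(F(x))$, which satisfies $\|g\|\le C\|u\|$. Take $\beta(p)_{ij}=p_{i+j-1}$ and write $\beta(p)u=H(u)p$. The matrix $H(u)^\top$ represents multiplication by the polynomial with coefficient vector $u$. It is therefore injective for $u\ne0$. By homogeneity, $HH^\top\succeq c^2\|u\|^2I$ for some $c>0$. For $\delta>0$, put
$$
p=H^\top(HH^\top+\delta^2I)^{-1}g .
$$
Evaluating this at $x=\pi(Dz)$ defines a continuous $\lambda$, and
$$
\|g-Hp\|\le\frac{C\delta^2\|u\|}{c^2\|u\|^2+\delta^2}\le\frac{C\delta}{2c}.
$$
For small $\delta$, the total one-step residual is at most $2\eta'$. Summing a geometric series gives the error bound. The rank claim holds because $H(u)$ is surjective for $u\neq0$. $\square$

### 4.2 Singular values of the unforced response

Suppose that the eigenvalues $\mu_1,\dots,\mu_d$ of $M$ are distinct and that $\mu$ belongs to
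$$
\mathcal N=\{\mu\in\mathbb C^d:\ 0<|\mu_l|<1,\ \ \mu^\alpha\ne\mu_l\ \text{ for all } l \text{ and } |\alpha|\ge2\}.
$$
By Poincaré's theorem (Arnold, 1988, Ch. 5), there is a unique real analytic germ $\Phi_0(w)=w+O(\|w\|^2)$ with $F(\Phi_0(w))=\Phi_0(Mw)$.

Let $R$ be an eigenvector matrix of $M$ whose columns are real or occur in conjugate pairs. Write $\Phi_0(Ry)=\sum_{\alpha\ne0}c_\alpha y^\alpha$, with $c_\alpha\in\mathbb C^d$. For small $y$,
$$
F^k(\Phi_0(Ry))=\sum_{\alpha\neq0}c_\alpha\,\mu^{k\alpha}y^\alpha . \tag{4}
$$
Define
$$
a_i=\log\frac1{|\mu_i|},\qquad\gamma=\Big(d!\prod_i a_i\Big)^{1/d},\qquad b=\frac{\gamma d}{(d+1)(2d+1)} .
$$

The *class* of $\alpha$ is the number $l(\alpha)\in\{1,\dots,d\}$ congruent to $\sum_i i\alpha_i$ modulo $d$. Let $I_K$ contain, from each class, the $K$ nonzero multi-indices with the smallest values of $a\cdot\alpha$, with ties broken by a fixed rule. Form the $dK\times dK$ determinant
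$$
\Delta_K=\det\big[c_{\alpha,l}\,\mu^{k\alpha}\big],
$$
with rows indexed by $0\le k<K$, $1\le l\le d$, and columns by $\alpha\in I_K$.

**Definition 1.** The drift is *regular* if its eigenvalues are as above and, for some ordering of them,
$$
\log|\Delta_K|\ge-(b+o(1))(dK)^{2+1/d}\qquad\text{as }K\to\infty. \tag{5}
$$

Theorem 3 will show that regularity is generic.

Choose $\zeta>0$ so small that (4) holds near the closed polydisc of radius $2\zeta$. Then $\zeta^{|\alpha|}\|c_\alpha\|\le C2^{-|\alpha|}$. Let $T_\rho$ be the operator from $\ell^2$ to the complexification of $\mathcal S_\rho$ whose column $\alpha$ is $\zeta^{|\alpha|}(c_\alpha\mu^{k\alpha})_{k\ge0}$. Equation (4) becomes
$$
\mathcal O(\Phi_0(Ry))=T_\rho\big((y/\zeta)^\alpha\big)_{\alpha\ne0}. \tag{6}
$$

**Proposition 2.** *If the drift is regular and $\max_i|\mu_i|<\rho\le1$, then*
$$
\log\frac1{s_n(T_\rho)}\sim\frac{\gamma}{d+1}\,n^{1+1/d}.
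$$

**Proof.** Put $a_0=\min_i a_i$ and $\vartheta=e^{-a_0}/\rho<1$. In the natural orthonormal bases,
$$
|(T_\rho)_{(k,l),\alpha}|\le C2^{-|\alpha|}\vartheta^k e^{-k(a\cdot\alpha-a_0)}. \tag{7}
$$
List the numbers $a\cdot\alpha$, $\alpha\ne0$, as $\ell_1\le\ell_2\le\cdots$. Counting lattice points in a simplex gives $\ell_i\sim\gamma i^{1/d}$.

In an $n\times n$ minor, each time index $k$ occurs in at most $d$ rows. By the rearrangement inequality, the last factors in (7) contribute at most $e^{-E_n}$ to each term of its Leibniz expansion, where
$$
E_n=\sum_{i=1}^n\Big\lfloor\frac{n-i}d\Big\rfloor(\ell_i-a_0)\sim\frac\gamma d\,n^{2+1/d}\int_0^1(1-t)t^{1/d}\,dt=b\,n^{2+1/d}.
$$
The factors $2^{-|\alpha|}\vartheta^k$ are summable. Adding the moduli of all minors therefore gives
$$
s_1\cdots s_n=\|\wedge^nT_\rho\|\le C^ne^{-E_n}.
$$

Conversely, $s_1\cdots s_n$ is at least the modulus of every $n\times n$ minor. For $n=dK$, one such minor has modulus at least
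$$
|\Delta_K|\prod_{\alpha\in I_K}\zeta^{|\alpha|}.
$$
All $\alpha\in I_K$ satisfy $|\alpha|=O(K^{1/d})$. Thus (5) yields
$$
\sum_{i\le n}\log(1/s_i)\sim b\,n^{2+1/d}
$$
along multiples of $d$.

The summands are nondecreasing. So $\log(1/s_n)$ lies between their averages over blocks of length about $\delta n$ just before and just after $n$. Letting $n\to\infty$ and then $\delta\to0$ gives $\log(1/s_n)\sim b(2+1/d)n^{1+1/d}$, as claimed. $\square$

### 4.3 Growth law

We use Bernstein's growth inequality in the following form. For a cube $\Omega\subset\mathbb R^n$ and a bounded set $\Omega'\subset\mathbb C^n$, there is $C$ such that every polynomial $P$ of degree at most $q$ satisfies
$$
\sup_{\Omega'}|P|\le C^q\sup_\Omega|P|. \tag{8}
$$
Applying it to linear functionals of $P$ extends it to vector-valued polynomials, with the same constant.

**Theorem 2.** *Let Assumption 2 hold, and let $\Lambda=\log(1/\epsilon)\to\infty$.*

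*(i) We have $n_p^\star(\epsilon)=O(\Lambda^{d/(d+1)})$.*

*(ii) If the drift is regular, then*
$$
n_p^\star(\epsilon)\sim\kappa\,\Lambda^{d/(d+1)},\qquad\kappa=\Big(\frac{d+1}\gamma\Big)^{d/(d+1)}.
$$

*Both upper bounds are attained by surrogates with $n_z\le n_p$, $D\psi(x)=x$, $\|A\|<1$, and $(A,[B_0,\dots,B_{n_p}])$ controllable.*

**Proof.**

**(I) General upper bound.** Fix $\rho<1$ as in Section 4.1. We have $\|F^K(x)\|\le C\rho^K$ on $\mathcal X$. For large $K$, the Taylor polynomial of $\mathcal O$ of degree less than $q$ approximates $\mathcal O$ on $F^K(\mathcal X)$ within $C(C\rho^K)^q$. Its values span at most $q^d$ dimensions.

Take $q=\lceil\Lambda^{1/(d+1)}\rceil$ and $K=\lceil C'\Lambda/q\rceil$, with $C'$ large. Proposition 1 gives error at most $\epsilon$ with $n_p\le q^d+dK+m-1$. This proves (i).

**(II) Sharp upper bound.** Fix $K\ge1$ so that every point of $F^K(\mathcal X)$ has the form $\Phi_0(Ry)$ with $\|y\|_\infty\le\zeta/2$. By (6), $\mathcal O(F^K(\mathcal X))$ lies within $Cs_{n+1}(T_\rho)$ of the span of the first $n$ left singular vectors.

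Conjugation permutes the columns of $T_\rho$, so $T_\rho T_\rho^*$ is real and these vectors can be chosen real. Proposition 1 gives error $Cs_{n+1}(T_\rho)$ with $n+O(1)$ parameters. By Proposition 2, $n_p^\star(\epsilon)\le(\kappa+o(1))\Lambda^{d/(d+1)}$.

**(III) Lower bound.** Consider any surrogate with error at most $\epsilon$.

**(III.a) Pulse responses.** Choose $u_*\in\mathcal U$ such that $f(\cdot,u_*)\ne F$. From the same initial state $x$, apply the inputs $(tu_*,0,0,\dots)$ and $(0,0,\dots)$, where $0\le t\le1$. Subtracting the two responses gives, for all $k\ge0$,
$$
\big\|F^k(f(x,tu_*))-F^k(F(x))-t\,DA^k\beta(p_0)u_*\big\|\le2\epsilon .
$$
Thus $\mathcal O(f(x,tu_*))-\mathcal O(F(x))$ lies within $2\epsilon$, in the supremum norm, of
$$
\mathcal V=\operatorname{span}\{(DA^kB_iu_*)_{k\ge0}:0\le i\le n_p\}.
$$
This space has dimension at most $n_p+1$, regardless of $n_z$.

**(III.b) Pulses from a hyperplane.** Near $(0,0)$, define
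$$
h(w,t)=\Phi_0^{-1}\big(f(\Phi_0(w),tu_*)\big),\qquad\text{so that }h(w,0)=Mw.
$$
By analyticity, $\partial_th$ does not vanish on any open set. Pick $(w_*,t_*)$ close to $(0,0)$, with $t_*>0$, at which $\partial_wh$ is invertible and $\partial_th\ne0$.

Choose an affine hyperplane $\mathcal P$ through $w_*$ transversal to $(\partial_wh)^{-1}\partial_th$. The restriction of $h$ to $\mathcal P\times\mathbb R$ is a local diffeomorphism at $(w_*,t_*)$. Its image contains a small cube $\Omega$. For each $w\in\Omega$, there is consequently $w'\in\mathcal P$ with
$$
\operatorname{dist}_\infty\big(\mathcal O(\Phi_0(w))-\mathcal O(\Phi_0(Mw')),\,\mathcal V\big)\le2\epsilon . \tag{9}
$$
We may arrange that $R^{-1}w$ and $R^{-1}Mw'$ lie in the polydisc of radius $\zeta$. Neither $\Omega$ nor $\mathcal P$ depends on the surrogate or on $\epsilon$.

**(III.c) Removing the hyperplane term.** Take $\rho=1$, write $T$ for $T_\rho$, and set
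$$
q=\lceil\Lambda^{1/(d+1)}\log\Lambda\rceil,\qquad K_0=\lceil\Lambda/(a_0q)\rceil,\qquad K_1=\lceil\Lambda/a_0\rceil .
$$
Let $\hat T$ be the submatrix of $T$ with $K_0\le k<K_1$ and $|\alpha|\le q$. By (7), the moduli of all other entries in rows $k\ge K_0$ sum to at most $C\epsilon$. Hence
$$
s_{j+dK_0}(T)\le s_j(\hat T)+C\epsilon . \tag{10}
$$

Define the polynomial map
$$
P(w)=\hat T\big((R^{-1}w/\zeta)^\alpha\big)_{1\le|\alpha|\le q}.
$$
By (6), it approximates the samples $K_0\le k<K_1$ of $\mathcal O(\Phi_0(w))$ within $C\epsilon$ when $\|R^{-1}w\|_\infty\le\zeta$.

Since $\mathcal P$ is affine of dimension $d-1$, the values $P(Mw')$, $w'\in\mathcal P$, span at most $(q+1)^{d-1}$ dimensions. Let $\Pi$ project orthogonally away from these values and from the restriction of $\mathcal V$ to $K_0\le k<K_1$. Then (9) gives
$$
\|\Pi P(w)\|\le C\sqrt{K_1}\,\epsilon\qquad(w\in\Omega).
$$
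Apply (8), and then Cauchy's formula on the torus $|(R^{-1}w)_i|=\zeta$. Every column of $\Pi\hat T$ has norm at most $C^q\sqrt{K_1}\,\epsilon$. There are at most $(q+1)^d$ columns and $q=o(\Lambda)$, so $\|\Pi\hat T\|\le\epsilon^{1-o(1)}$.

Together with (10), this gives
$$
s_n(T)\le\epsilon^{1-o(1)}\qquad\text{for }n=n_p+2+(q+1)^{d-1}+dK_0 .
$$
Proposition 2 forces $n\ge(\kappa-o(1))\Lambda^{d/(d+1)}$. Both $(q+1)^{d-1}$ and $K_0$ are $o(\Lambda^{d/(d+1)})$, so the same bound holds for $n_p$. $\square$

**Remark 2.** The lower bound uses only single pulses and their first $O(\Lambda)$ samples. It requires neither controllability of (1) nor stability of $A$.

### 4.4 Genericity of regular drifts

Two published results are needed.

- Let $\phi\not\equiv-\infty$ be plurisubharmonic on a connected open subset of $\mathbb C^d$. Then $\{\phi=-\infty\}$ meets $\mathbb R^d$ in a Lebesgue null set (Sadullaev, 1976). The same holds for images of $\mathbb R^d$ under complex linear isomorphisms.
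- Let $P$ be a polynomial of degree at most $q$, let $\Omega\subset\mathbb R^n$ be a cube, and let $E\subset\Omega$ have positive measure. Then (Brudnyi and Ganzburg, 1973)
$$
\sup_\Omega|P|\le\big(4n|\Omega|/|E|\big)^q\sup_E|P|. \tag{11}
$$
Complex coefficients are covered by considering $\operatorname{Re}(e^{i\theta}P)$.

**Theorem 3.** *There is a Lebesgue null set $\mathcal Z\subset\mathbb R^{d\times d}$ with the following property. Let $M\notin\mathcal Z$ have spectral radius less than one, and let $F_3$ be any real analytic germ vanishing to order at least three. Then $F(x)=Mx+Q(x)+F_3(x)$ is regular for almost every real quadratic map $Q$.*

**Proof.** List conjugate pairs of eigenvalues first. For a fixed number of pairs, $\mu$ ranges in a real subspace of $\mathbb C^d$ that is a complex linear image of $\mathbb R^d$. Near a matrix with distinct eigenvalues, the map $M\mapsto\mu$ is a submersion to this subspace. It therefore suffices to exclude null sets of $\mu$.

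**(I) A model map.** In eigenvector coordinates, consider the complex quadratic map
$$
F^*_l(y)=\mu_ly_l-\sum_{i+j\equiv l\ (\mathrm{mod}\ d)}y_iy_j .
$$
Compare coefficients in its linearization equation. By induction, the coefficient of $y^\alpha$ has only one possibly nonzero component, in position $l(\alpha)$. Call it $c^*_\alpha$. It equals one for $|\alpha|=1$, and otherwise
$$
(\mu_{l(\alpha)}-\mu^\alpha)\,c^*_\alpha=\sum_{\substack{\alpha'+\alpha''=\alpha\\ \alpha',\alpha''\ne0}}c^*_{\alpha'}c^*_{\alpha''}. \tag{12}
$$

The set $\mathcal N$ is open and connected, because it is obtained from a product of punctured discs by removing a locally finite family of analytic hypersurfaces. Each $c_\alpha^*$ is holomorphic on $\mathcal N$. On compact subsets, the divisors in (12) are uniformly bounded away from zero. Comparison with the Catalan recursion then gives $|c^*_\alpha|\le C^{|\alpha|}$.

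Consider
$$
\phi(\mu)=\sum_{\alpha\ne0}|\alpha|^{-d-3/2}\log|c^*_\alpha(\mu)| .
$$
Up to an additive constant, it is locally a decreasing limit of plurisubharmonic functions. At $\mu=(1/2,\dots,1/2)$, recursion (12) gives $c^*_\alpha\ge1$, so $\phi\not\equiv-\infty$. Thus $\phi$ is finite for almost every admissible $\mu$. For such $\mu$,
$$
\sum_{\alpha\in I_K}\big|\log|c^*_\alpha|\big|=O\big(K^{1+3/(2d)}\big)=o(K^{2+1/d}). \tag{13}
$$

**(II) The determinant of the model.** Parametrize real eigenvalues as $\pm e^{-a}$ and conjugate pairs as $e^{-a\pm i\theta}$. For $\omega\in\mathbb Z^d\setminus\{0\}$,
$$
\mu^\omega=\pm\exp(-\omega'\cdot a+i\,\omega''\cdot\theta),
$$
where $(\omega',\omega'')$ is a nonzero integer vector. On compact parameter sets, the condition $|1-\mu^\omega|<t$ therefore defines a set of measure $O(t)$, uniformly in $\omega$. By the Borel–Cantelli lemma, almost every $\mu$ satisfies
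$$
|1-\mu^\omega|\ge c\|\omega\|^{-d-1}\qquad(\omega\ne0) \tag{14}
$$
for some $c>0$.

After reordering rows and columns, the matrix defining the model determinant $\Delta_K^*$ is block diagonal, with one block for each class. Each block is a Vandermonde matrix with columns scaled by $c^*_\alpha$.

Each class is the nonnegative part of a coset of a lattice of index $d$. Its $j$th smallest value of $a\cdot\alpha$ is therefore asymptotic to $\gamma(dj)^{1/d}$. The Vandermonde formula, (13) and (14) now give
$$
\log|\Delta_K^*|\ge-d\sum_{j\le K}(K-j)\gamma(dj)^{1/d}-o(K^{2+1/d})=-(b+o(1))(dK)^{2+1/d}. \tag{15}
$$

**(III) General quadratic parts.** Fix $M$ satisfying (13) and (14), and fix $F_3$. Induction in the linearization equation shows that $c_\alpha$ is a polynomial of degree at most $|\alpha|-1$ in the coefficients of $Q$. The terms involving $F_3$ have degree at most $|\alpha|-3$. So the homogeneous part of degree $|\alpha|-1$ is the coefficient belonging to $Mx+Q(x)$.

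Consequently, $\Delta_K(Q)$ is a polynomial of degree at most
$$
q_K=\sum_{\alpha\in I_K}(|\alpha|-1)=O(K^{1+1/d}).
$$
Let $Q^*$ be the quadratic part of the model in the original coordinates. The coefficient of $t^{q_K}$ in $\Delta_K(tQ^*)$ has modulus $|\det R|^K|\Delta_K^*|$. Cauchy's formula and (8) imply, for any fixed cube $\Omega$ of real quadratic maps,
$$
\sup_\Omega|\Delta_K|\ge C^{-q_K}|\det R|^K|\Delta_K^*| .
$$

By (11), the subset of $\Omega$ where $|\Delta_K|\le K^{-2q_K}\sup_\Omega|\Delta_K|$ has measure $O(K^{-2})$. A second application of the Borel–Cantelli lemma gives, for almost every $Q\in\Omega$,
$$
\log|\Delta_K(Q)|\ge\log|\Delta_K^*|-O(K^{1+1/d}\log K).
$$
With (15), this is (5). Countably many cubes cover all $Q$. $\square$

**Remark 3.** Regularity implies $\Delta_K\ne0$ for large $K$. By (4), the components of all iterates are then linearly independent. Hence the hypothesis of Theorem 1(iv) holds whenever $f(\cdot,\bar u)$ is regular at an interior fixed point. For such accessible systems with $0\notin\mathcal U$, high accuracy requires exactly $d$ parameters, a count already attained without lifting.

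## 5. Applications

### 5.1 A system for which lifting saves a parameter

Take $\mathcal U=[1,2]$, $\mathcal X=[1,2]\times[2,8]\times[1,4]$, and
$$
x_1^+=u,\qquad x_2^+=x_2/2+u^2,\qquad x_3^+=x_1^2 .
$$
Assumption 1 holds with $\tau=3$. With $\psi(x)=x$, exactness requires two parameters, because $u^2$ and $x_1^2$ are independent modulo linear functions. With $\psi(x)=(x,x_1^2)$, the single parameter $p=u$ is exact. Lifting can thus lower $n_p$, and Theorem 1 identifies where the saving ends.

### 5.2 One system in both regimes

Consider $x^+=x/2-x^2+u$ on $\mathcal X=[-1/4,1/4]$.

If $\mathcal U=[1/32,1/16]$, the iterates at a constant input have distinct degrees. Theorem 1 gives $n_p^\star(\epsilon)=1$ for all small $\epsilon\geq0$.

If $\mathcal U=[0,1/16]$, Assumption 2 holds. The drift is the model map with $d=1$ and $\mu=1/2$. Estimates (13) and (14) hold there, so the drift is regular. Theorem 2 gives
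$$
n_p^\star(\epsilon)\sim\sqrt{2\log_2(1/\epsilon)} .
$$

### 5.3 Consequences for data-enabled estimation

The estimation bound of Li and Yin (2026) contains an offset that depends on the accumulated lifted residual and the reconstruction residual. Together with $\|D\|$, these residuals bound $\|x_k-D\check z_k\|$ over the data horizon.

Under Theorem 2(ii), the smallest achievable surrogate error with $n_p$ parameters is positive and equals
$$
\exp\Big(-\Big(\frac{\gamma}{d+1}+o(1)\Big)n_p^{1+1/d}\Big)\qquad(n_p\to\infty).
$$
Enlarging the lifting network at fixed $n_p$ cannot remove this error.

Preprocessing also matters. Centering the input at an admissible operating point moves a plant from the case $0\notin\mathcal U$ to the case $0\in\mathcal U$. Under the assumptions above, this can turn a requirement of at most $d$ parameters into an unbounded one.

## 6. Conclusion

We studied the least scheduling dimension of an LPV Koopman surrogate over all liftings of an analytic system. For accessible systems with nonvanishing inputs, it is bounded and controlled by a Hankel rank increment. For stable systems with a regular drift and an effective input that can vanish, it grows as $\kappa(\log1/\epsilon)^{d/(d+1)}$. Regularity holds for almost every Jacobian and quadratic part.

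The results have limits. For several nonvanishing inputs, the exact count is not determined in general outside Theorem 1(iv). The growth law is asymptotic and gives no numerical threshold at a prescribed accuracy. The bounds concern the worst-case error of the surrogate and are not lower bounds on the error of an estimator that uses measurements. We have not checked the hypotheses for the wastewater plant of Li and Yin (2026).

## References

Abuduweili, A., Pang, Y., Li, F., and Liu, C. (2026). Scaling law of neural Koopman operators. arXiv:2602.19943.

Amini, A., Zheng, C., Sun, Q., and Motee, N. (2025). Carleman linearization of nonlinear systems and its finite-section approximations. *Discrete Contin. Dyn. Syst. B*, 30.

Arnold, V.I. (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer.

Azoff, E.A. (1986). On finite rank operators and preannihilators. *Mem. Amer. Math. Soc.*, 64.

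Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38.

Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. *Izv. Akad. Nauk SSSR Ser. Mat.*, 37.

Hauser, T. and Hölz, J. (2025). Entropy based lower dimension bounds for finite-time prediction of dynamic mode decomposition algorithms. arXiv:2504.20269.

Heeg, J. and Worthmann, K. (2026). Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290.

Iacob, L.C., Tóth, R., and Schoukens, M. (2024). Koopman form of nonlinear systems with inputs. *Automatica*, 162.

Kamb, M., Kaiser, E., Brunton, S.L., and Kutz, J.N. (2020). Time-delay observables for Koopman: theory and applications. *SIAM J. Appl. Dyn. Syst.*, 19.

Li, X. and Yin, X. (2026). Learning-based data-enabled moving horizon estimation with application to membrane-based biological wastewater treatment process. arXiv:2602.13957.

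Markovsky, I. and Dörfler, F. (2023). Identifiability in the behavioral setting. *IEEE Trans. Automat. Control*, 68.

Pérez-Marco, R. (2001). Total convergence or general divergence in small divisors. *Comm. Math. Phys.*, 223.

Sadeghzadeh, A., Sharif, B., and Tóth, R. (2020). Affine linear parameter-varying embedding of nonlinear models with improved accuracy and minimal overbounding. arXiv:2010.01500.

Sadullaev, A. (1976). A boundary uniqueness theorem in $\mathbb C^n$. *Mat. Sb.*, 101.

Shang, X., Haseli, M., Cortés, J., and Zheng, Y. (2026). On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537.

Silverman, L.M. (1969). Inversion of multivariable linear systems. *IEEE Trans. Automat. Control*, 14.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B. (2005). A note on persistency of excitation. *Systems Control Lett.*, 54.
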